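# Nearly Deterministic Time Series That No Vector Exponential Model Can Forecast

Claude

*Autonomous unpublished manuscript*

**Abstract**

The vector exponential (VEXP) model writes the Wold filter of a multivariate time series as the exponential of a matrix polynomial, so that stability and invertibility hold without parameter constraints. For a scalar series this form costs nothing in forecast accuracy once the order is large. We ask how much it can cost for a vector series, and find that it can cost almost everything. In every dimension $m\ge2$ and for every $\varepsilon>0$, we construct a stable vector autoregression whose optimal one-step forecast explains all but a fraction $\varepsilon$ of the variance of every linear combination. Yet no VEXP predictor, whatever its order and coefficients, reduces the generalized variance by more than a fraction $\varepsilon$. The proof rests on a rigidity property of generic unimodular polynomial matrices. We also identify the spectra for which VEXP forecasts are asymptotically efficient and show that they are nowhere dense.

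**Keywords:** Cepstral; Kullback–Leibler divergence; Matrix exponential; Prediction error; Unimodular matrix; Wold filter.

## 1 Introduction

This paper concerns the forecasting ability of the VEXP model, which Holan, McElroy and Wu (2014) introduced as a multivariate version of the exponential model of Bloomfield (1973). The model has Wold filter $\exp\{\Omega(z)\}$, where $\Omega$ is a real matrix polynomial with $\Omega(0)=0$. Every choice of coefficients gives a stable, invertible and identified process. Cavicchioli (2020) embedded the model in a larger cepstral family and developed its Whittle estimation theory.

A model with such convenient parameters invites the question of what has been given up. Appendix A.1 of the 2014 paper argues that every Wold filter that is nonsingular on the closed unit disc has a holomorphic logarithm, in which case nothing would be lost. That argument identifies nonsingularity of $\Psi$ with the condition that $I-\Psi$ has spectral radius below one, but the latter is stronger. In fact, invertible holomorphic matrices without a logarithm are known (Mortini and Rupp, 2018, Example 6.4). Two exponential factors always suffice on the disc, as shown by Kutzschebauch and Studer (2019) for $2\times2$ matrices and by Brudnyi (2020) in general.

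These results concern exact representation, and they do not bound the loss to a forecaster. A filter without a logarithm might still be forecast nearly optimally by an exponential of high order. We therefore ask: *what share of the predictability of a series is the best VEXP model guaranteed to capture?* For a scalar series with a continuous positive spectrum, the answer is all of it. We prove that for two or more series, no positive share is guaranteed.

The proof uses one algebraic fact of independent interest. Multiplying a generic unimodular polynomial matrix by a nonzero polynomial matrix with constant eigenvalues can lower its degree by only a bounded amount. Our argument for this adapts the idea of van der Kallen (1982), who measured the complexity of matrices over $\mathbb C[u]$ by the rank of a differential two-form. The form used here is a version of the symplectic form associated with the Sklyanin bracket (see Elliott and Pestun, 2018). The statement is analogous to the theorem of Laumon (1988) that a generic vector bundle on a curve has no nonzero nilpotent Higgs field. None of these results is assumed.

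Section 2 defines the prediction problem, states the main result and explains its mechanism. Section 3 describes the series for which no loss occurs, and Section 4 concludes. All proofs are collected in an Appendix.

## 2 The VEXP Predictor

### 2.1 Preliminaries: prediction error and the matrix exponential

We write $'$ for transpose, $^*$ for conjugate transpose, $B$ for the backshift operator and $\|\cdot\|$ for the operator norm. The open unit disc is $\mathbb D$. Integrals are taken over the unit circle with respect to normalized Lebesgue measure. For a matrix power series $G=\sum G_jz^j$, put $\|G\|_2^2=\sum\operatorname{tr}G_jG_j^*$.

Let $\mathcal S$ be the set of continuous, positive definite, $m\times m$ spectral densities of real stationary series, regarded as functions of $z=e^{-i\lambda}$. Thus $f(\bar z)=\overline{f(z)}$, and the covariance matrix of the mean-zero series $\{X_t\}$ is $\Gamma_0=\int f$.

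We use the following standard facts (Rozanov, 1967). Each $f\in\mathcal S$ factors as $f=\Psi\Sigma\Psi^*$, where $\Psi(0)=I$ and both $\Psi$ and $\Psi^{-1}$ are bounded and holomorphic in $\mathbb D$ with real coefficients. The innovation covariance $\Sigma$ satisfies

$$\log\det\Sigma=\int\log\det f,\qquad y^*\Sigma y=\inf\int pfp^*, \tag{1}$$

where the infimum is over complex row polynomials $p$ with $p(0)=y^*$.

A VEXP model has spectrum $e^{\Omega}\Sigma_\Omega(e^{\Omega})^*$, with $\Sigma_\Omega$ any real positive definite matrix. Applied to the series $\{X_t\}$, its one-step forecast from the infinite past has error $e^{-\Omega(B)}X_t$. The error covariance is

$$V(\Omega)=\int e^{-\Omega}f\,(e^{-\Omega})^*\ \ge\ \Sigma .$$

Forecasting by the mean corresponds to $V(0)=\Gamma_0$.

The natural scalar summary is $\det V(\Omega)$. After minimizing over $\Sigma_\Omega$, the Gaussian Kullback–Leibler divergence rate from the series to the model is

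$$\tfrac12\log\{\det V(\Omega)/\det\Sigma\}. \tag{2}$$

Hence $\det V(\Omega)$ is also the population criterion that Whittle estimation minimizes.

### 2.2 The cost of the exponential form

The main result is the following.

**Proposition 1.** *Let $m\ge2$ and $0<\varepsilon<1$. There is a stable $m$-variate vector autoregression (VAR) of finite order such that*

$$\Gamma_0=I,\qquad \Sigma\le\varepsilon I,\qquad \det V(\Omega)\ge1-\varepsilon$$

*for every VEXP model $\Omega$ of every order.*

For example, there is a standardized VAR in which the past explains 99% of the variance of every linear combination, while any VEXP forecast explains at most 1% of the total variance. This follows from $m^{-1}\operatorname{tr}V\ge(\det V)^{1/m}$. If a VEXP forecast is no worse than the mean in any direction, so that $V\le I$, then it gains almost nothing in any direction, since then $V\ge(1-\varepsilon)I$.

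By (2), the divergence from this series to white noise is at least $(m/2)\log(1/\varepsilon)$. The entire VEXP class improves on white noise by at most $-\frac12\log(1-\varepsilon)$. The bound holds for all coefficient values, so neither more data nor better order selection removes it.

The conclusion $\det V\ge1-\varepsilon$ cannot be strengthened to $\det V\ge1$. If $\Gamma_0=I$ and the lag-$h$ autocovariance $\Gamma_h$ is nonzero for some $h\ge1$, then $\Omega=t\Gamma_hz^h$ gives $\operatorname{tr}V=m-2t\operatorname{tr}(\Gamma_h\Gamma_h')+O(t^2)$. This is less than $m$ for small $t>0$.

### 2.3 Properties of exponential filters

The mechanism is that the eigenvalues of an exponential filter change slowly. Suppose that $e^{\Omega}$ is bounded by a power of a large number $a$. On a disc of radius of order $1/a$ its entries may vary greatly, but its eigenvalues are nearly constant. After rescaling, exponential filters therefore behave like matrices with constant eigenvalues. Such matrices cannot undo a generic filter.

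**Proposition 2.** *Let $m\ge2$ and $d\ge1$. There is a real $m\times m$ polynomial matrix $F(u)$ of degree $d$, with $\det F\equiv1$, such that*

$$\deg(TF)\ge d-4m^2$$

*for every nonzero complex polynomial matrix $T(u)$ whose characteristic polynomial does not depend on $u$.*

In contrast, the unrestricted choice $T=F^{-1}$ reduces the degree to zero. The analytic consequence is the next inequality, in which $\Omega(0)$ is arbitrary.

**Proposition 3.** *Let $d>4m^2$ and let $F$ be as in Proposition 2. There are $c_0,a_0>0$ such that, for all $a\ge a_0$ and all complex matrix functions $\Omega$ holomorphic in $\mathbb D$,*

$$\big\|e^{\Omega(z)}F(az)\big\|_2\ \ge\ c_0\,a^{d-4m^2}\,\big|\det e^{\Omega(0)}\big|^{1/m}.$$

This already gives unbounded losses at a fixed order. Let $X_t=F(aB)\eta_t$, with $\{\eta_t\}$ standard white noise. The series is an invertible moving average of order $d$, and also a stable VAR of order at most $(m-1)d$. Its innovation covariance $F(0)F(0)'$ does not depend on $a$. Forecasting by the mean has total mean squared error of order $a^{2d}$, and every VEXP forecast has total mean squared error at least $c_0^2a^{2d-8m^2}$.

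To obtain Proposition 1, we insert such spectra into a few narrow frequency bands and leave the spectrum white elsewhere. Narrowing the bands shrinks both the total predictability and the part that a VEXP model can capture. The first remains large after the second has become negligible.

## 3 Series for Which VEXP Forecasts Are Efficient

Proposition 1 describes the worst case. It is also useful to know when any loss occurs. Near $z=0$ the Wold filter has a principal logarithm, whose Taylor series we call the cepstral series.

**Proposition 4.** *Let $m\ge2$. For $f\in\mathcal S$ the following are equivalent:*

1. *the cepstral series converges in $\mathbb D$;*
2. *$f$ is a uniform limit of VEXP spectra;*
3. *$\inf_\Omega\det V(\Omega)=\det\Sigma$.*

*The spectra with these properties form a closed, nowhere dense subset of $\mathcal S$ in the uniform norm.*

The exponential of a real matrix has no simple negative eigenvalue, because nonreal eigenvalues occur in conjugate pairs. This gives a convenient diagnostic. If the long-run multiplier $\Psi(1)$ of a stable VAR has a simple negative eigenvalue, then so does $\Psi(x)$ for $x<1$ close to 1, and VEXP forecasts are inefficient.

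An example is the bivariate VAR(2) with autoregressive polynomial

$$\Phi(z)=\begin{pmatrix}1-9z^2&3z\\-3z&1\end{pmatrix}.$$

Here $\det\Phi\equiv1$ and $\operatorname{tr}\Phi(1)=-7$, so $\Psi(1)=\Phi(1)^{-1}$ has two distinct negative eigenvalues. The same holds for all nearby coefficient values.

## 4 Conclusion

In the scalar case the exponential form is only a parameterization. In the vector case it is a restriction, which can forfeit almost all the predictability of a stable finite-order autoregression. Unconstrained parameters do not themselves force this loss. The parameterization of Roy, McElroy and Linton (2019), for instance, covers all stable VARs of a given order.

Three limits of our results should be noted. We give no bound on the order of the VAR in Proposition 1. We treat only one-step forecasts. Finally, the bounds apply to each VEXP predictor separately. An average of predictors, such as the posterior mean forecast used by Holan et al. (2014), need not be a VEXP predictor and is not covered.

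## Appendix

### A.1 A Two-Form on Matrices of Laurent Series

Let $k$ be a field of characteristic zero, let $K=k((u^{-1}))$, and let $O=k[[u^{-1}]]$. The degree of a matrix over $K$ is the highest power of $u$ that occurs in it. For such a matrix $X$, let $X_+$ be the part with positive powers of $u$, and let $X_-=X-X_+$.

Write $\langle X\rangle$ for the coefficient of $u^1$ in $\operatorname{tr}X$. It vanishes if $\deg X\le0$, and also if $X$ is a polynomial divisible by $u^2$. Hence

$$\langle XY\rangle=\langle X_-Y\rangle+\langle XY_-\rangle. \tag{A.1}$$

A derivation of $k$ acts on $K$ coefficient by coefficient and does not raise degrees. Fix two derivations $\delta_1,\delta_2$. For $A,C\in GL_m(K)$, define

$$c(A,C)=\big\langle A^{-1}(\delta_1A)(\delta_2C)C^{-1}-A^{-1}(\delta_2A)(\delta_1C)C^{-1}\big\rangle .$$

The product rule gives $c(A,C)+c(AC,D)=c(A,CD)+c(C,D)$.

**Lemma 1.** *There is a function $\omega:GL_m(K)\to k$ that vanishes on $GL_m(O)$ and on upper triangular matrices, and satisfies*

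$$\omega(AC)=\omega(A)+\omega(C)+c(A,C). \tag{A.2}$$

*Proof.* We may assume $m\ge3$, since the case $m=2$ follows by restriction. Let $E_{ij}$ be the matrix units, and put $x_{ij}(t)=I+tE_{ij}$ for $i\ne j$. For $t\neq0$, let

$$h_{ij}(t)=x_{ij}(t)\,x_{ji}(-1/t)\,x_{ij}(t)\,x_{ij}(-1)\,x_{ji}(1)\,x_{ij}(-1).$$

By Steinberg (1968, §6), $SL_m(K)$ is presented by the generators $x_{ij}(t)$, the relations $h_{ij}(s)h_{ij}(t)=h_{ij}(st)$, and the following relations:

- (a) $x_{ij}(s)x_{ij}(t)=x_{ij}(s+t)$; $[x_{ij}(s),x_{jl}(t)]=x_{il}(st)$ for $i\ne l$; and $[x_{ij}(s),x_{pl}(t)]=I$ for $j\ne p$, $i\ne l$.

Consequently $GL_m(K)$ is presented by the $x_{ij}(t)$ and the invertible diagonal matrices, subject to (a) and

- (b) the multiplication rule for diagonal matrices, and the rule for conjugating $x_{ij}(t)$ by one of them;
- (c) $h_{ij}(t)$ equals the diagonal matrix with $t,1/t$ in places $i,j$ and ones elsewhere.

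The rule $(A,s)(C,t)=(AC,\,s+t+c(A,C))$ makes $GL_m(K)\times k$ a group. Send each generator $A$ to $(A,0)$. A relation is preserved if all its terms lie in a subgroup on which $c$ vanishes.

Each relation in (a) or (b) lies in a group that is upper triangular after a permutation of the basis. On such a group $c=0$, because the diagonal entries of $A^{-1}\delta_iA$ and $(\delta_iC)C^{-1}$ have the form $\delta_ix/x\in O$. Each relation in (c) lies in $GL_m(\mathbb Z[t,1/t])$. There the chain rule makes both terms of $c$ the same multiple of $(\delta_1t)(\delta_2t)$, so they cancel.

We thus obtain a homomorphism $A\mapsto(A,\omega(A))$, which is (A.2). The upper triangular group and $GL_m(O)$ are each generated by the generators they contain, and $c$ vanishes on both. Hence so does $\omega$. $\quad\Box$

For $A\in GL_m(k[u])$ and a matrix $\xi$ over $K$, define

$$Y_A(\xi)=(A\xi)_-A-A(\xi A)_-=A(\xi A)_+-(A\xi)_+A .$$

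The first expression has degree at most $\deg A$ and shows that $\operatorname{tr}\{A^{-1}Y_A(\xi)\}=0$. The second shows that $Y_A(\xi)$ is a polynomial vanishing at $u=0$.

**Lemma 2.** *Let $A\in GL_m(k[u])$. If $\delta_1A=Y_A(\xi)$ and $\delta_2A(0)=0$, then $\omega(A)=2\langle\xi\,\delta_2A\rangle$. If $\delta_2A=Y_A(\eta)$ and $\delta_1A(0)=0$, then $\omega(A)=-2\langle\eta\,\delta_1A\rangle$.*

*Proof.* By the Smith normal form over $O$, write $A=PDQ$ with $P,Q\in GL_m(O)$ and $D$ a diagonal matrix of powers of $u$. Then $\delta_iD=0$, so $\delta_iA=a_iA+Ab_i$, where $a_i=(\delta_iP)P^{-1}$ and $b_i=Q^{-1}\delta_iQ$ have entries in $O$. Lemma 1 gives

$$\omega(A)=c(PD,Q)=\langle A^{-1}a_1Ab_2-A^{-1}a_2Ab_1\rangle. \tag{A.3}$$

This expression is antisymmetric in the two derivations, so it suffices to prove the first assertion.

Products of matrices over $O$ contribute nothing to $\langle\cdot\rangle$. Thus (A.3) equals both

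$$\langle A^{-1}(\delta_1A)b_2-a_2(\delta_1A)A^{-1}\rangle\quad\text{and}\quad\langle a_1(\delta_2A)A^{-1}-A^{-1}(\delta_2A)b_1\rangle .$$

The first form shows that (A.3) is unchanged if $(a_1,b_1)$ is replaced by any pair over $O$ with $\delta_1A=a_1A+Ab_1$. Take $a_1=(A\xi)_-$ and $b_1=-(\xi A)_-$ in the second form. Both $(\delta_2A)A^{-1}$ and $A^{-1}\delta_2A$ are polynomials divisible by $u$, so the minus subscripts may be dropped. Each term then contributes $\langle\xi\,\delta_2A\rangle$. $\quad\Box$

### A.2 Technical Proofs

The proof of Proposition 1 uses Proposition 3, which in turn uses Proposition 2. The proof of Proposition 4 is independent of these.

**Proof of Proposition 1.**

*Step 1: a building block.* Let $0<\beta<1$. We claim that for arbitrarily large $\Lambda$ there is a real polynomial matrix $H$, with $\|H\|\le1$ on $\overline{\mathbb D}$ and $\det H\equiv e^{-\Lambda}$, such that

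$$\log|\det e^{\Theta(0)}|\le\beta\Lambda+m\int\log\|e^{\Theta}H\| \tag{A.4}$$

for every complex matrix function $\Theta$ holomorphic near $\overline{\mathbb D}$.

Take $d>4m^2/\beta$ and $F=\sum F_ju^j$ from Proposition 2. Put $M=\sum\|F_j\|$ and, for $a\ge\max(1,a_0)$, let $H(z)=F(az)/(Ma^d)$. Then $\Lambda=m\log(Ma^d)$.

Let $h$ be holomorphic in $\mathbb D$, with real part the Poisson integral of $\log\|e^\Theta H\|$. By subharmonicity, $\|e^{\Theta-hI}H\|\le1$ in $\mathbb D$. Proposition 3, applied to $\Theta-hI$, gives

$$m^{-1}\log|\det e^{\Theta(0)}|-\operatorname{Re}h(0)\le4m^2\log a+\log(\sqrt m\,M/c_0).$$

For large $a$ the right side is at most $\beta\Lambda/m$, which proves (A.4). Note also that $e^{-2\Lambda}I\le HH^*\le I$.

*Step 2: the spectrum.* We use parameters $\tau>0$, $\kappa\in(0,1)$, $\beta$ and $\Lambda$, to be chosen in that order. Put $\mu=\tau/(\kappa\Lambda)$, which is small when $\Lambda$ is large. Let $n=2m$, and define $t\in(0,1)$ by $\mu=(1-t^n)/(1+t^n)$.

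Let $\zeta_j=e^{i\pi(2j-1)/n}$ for $1\le j\le n$, and set

$$J_0=\{e^{i\theta}:|\theta|\le\pi\kappa\mu/n\},\qquad J_j=\zeta_jJ_0,\qquad J=J_1\cup\dots\cup J_n .$$

The arcs $J_1,\dots,J_n$ are disjoint, and $J$ has measure $|J|=\kappa\mu=\tau/\Lambda$.

Let $b(z)=(z-t)/(1-tz)$ and $H_0=H\circ b$. Choose a continuous function $\chi$ with values in $[0,1]$ and $\chi(\bar z)=\chi(z)$, equal to zero off $J_0$ and to one on the middle half of $J_0$. Then

$$f_0=(1-\chi)I+\chi H_0H_0^*$$

belongs to $\mathcal S$, and $\int\log\det f_0\le-\tau/n$. By (1), its innovation covariance has a real unit eigenvector $v$ with eigenvalue at most $e^{-\tau/(nm)}$.

For $j\le m$, choose a real orthogonal matrix $R_j$ that maps $v$ to the $j$th coordinate vector, and put $R_{n+1-j}=R_j$. Define

$$H_j(z)=R_jH_0(\bar\zeta_jz)R_j',\qquad f_j(z)=R_jf_0(\bar\zeta_jz)R_j'.$$

Let $f=f_j$ on $J_j$, and $f=I$ off $J$. Since $\zeta_{n+1-j}=\bar\zeta_j$, we have $f\in\mathcal S$.

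Because $f\le f_j$ everywhere, the second formula in (1) gives $\Sigma_{jj}\le e^{-\tau/(nm)}$ for $j\le m$. Therefore

$$\Sigma\le me^{-\tau/(nm)}I,\qquad(1-\kappa\mu)I\le\Gamma_0\le I. \tag{A.5}$$

Writing $1_A$ for the indicator of a set $A$, the construction also gives

$$\log\det f\ge-2\Lambda1_J,\qquad H_jH_j^*\le\exp(2\Lambda1_{J\setminus J_j})\,f. \tag{A.6}$$

*Step 3: two bounds on a VEXP filter.* Fix a VEXP model $\Omega$, and put $E=e^{-\Omega}$ and $V=V(\Omega)$. We may suppose that $\det V\le1$.

We have $\Sigma\le I$, $\det\Sigma\ge e^{-2\tau}$ and $V\ge\Sigma$. So the product of the $m-1$ smallest eigenvalues of $V$ is at least $e^{-2\tau}$, and hence $\|V\|\le e^{2\tau}$.

The function $\phi=\log|\det E|$ is harmonic, and $\int\phi=\phi(0)=0$. Put $Q=m^{-1}\operatorname{tr}(V^{-1}EfE^*)$, so that $\int Q=1$. The arithmetic–geometric mean inequality and (A.6) give, on the circle,

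$$2\phi\le m\log Q+\log\det V+2\Lambda1_J. \tag{A.7}$$

Let $P_j$ be the Poisson kernel at $t\zeta_j$. Applying (A.4) to $\Theta(z)=-R_j'\,\Omega(\zeta_jb^{-1}(z))R_j$ and changing variables, we obtain

$$\int\phi P_j=\phi(t\zeta_j)\le\beta\Lambda+m\int P_j\log\|EH_j\| .$$

By (A.6), $\|EH_j\|^2\le m\|V\|Q\exp(2\Lambda1_{J\setminus J_j})$. When $\mu$ is small, $P_j\le1$ on $J\setminus J_j$. Hence

$$2\int\phi P_j\le2\beta\Lambda+m(4\tau+\log m)+m\int P_j\log Q. \tag{A.8}$$

*Step 4: combining the bounds.* Summing the Fourier series of the Poisson kernels gives

$$\nu(z):=\frac\mu n\sum_{j=1}^nP_j(z)=\frac{(1-t^n)^2}{|z^n+t^n|^2}.$$

Thus $0\le\nu\le1$ and $\int\nu=\mu$. On $J$ we have $-z^n=e^{i\theta}$ with $|\theta|\le\pi\kappa\mu$, and so

$$1-\nu\le\frac{t^n\theta^2}{(1-t^n)^2}\le\frac{\theta^2}{4\mu^2}\le3\kappa^2 .$$

Multiply (A.7) by $1-\nu$ and integrate. Add $\mu/n$ times the sum of the inequalities (A.8). The left sides add up to $2\int\phi=0$. The terms involving $Q$ add up to $m\int\log Q$, which is at most zero by Jensen's inequality. Therefore

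$$(1-\mu)\log\det V\ge-6\kappa^2\tau-2\beta\tau/\kappa-\mu m(4\tau+\log m). \tag{A.9}$$

Choose $\tau$ large, then $\kappa$ small, then $\beta$ small, and finally $\Lambda$ large. By (A.5) and (A.9), we can simultaneously make $\Sigma$ arbitrarily small, $\Gamma_0$ arbitrarily close to $I$, and $\inf_\Omega\det V(\Omega)$ arbitrarily close to one.

*Step 5: passage to a VAR.* The Fejér means of $f^{-1}$ are positive definite trigonometric polynomials converging uniformly to $f^{-1}$. By the matrix Fejér–Riesz theorem, their inverses $\hat f$ are spectra of stable real VARs.

If $(1-\gamma)f\le\hat f\le(1+\gamma)f$, the same inequalities relate the corresponding matrices $\Gamma_0$, $\Sigma$ and $V(\Omega)$, for all $\Omega$ at once. Take $\gamma$ small, and standardize the VAR by replacing $X_t$ with $\Gamma_0^{-1/2}X_t$. The class of VEXP filters is invariant under conjugation by a constant real matrix, so the result follows. $\quad\Box$

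**Proof of Proposition 2.**

*Step 1: the choice of $F$.* For a matrix polynomial $A$ of degree at most $d$, let $\Delta(A)$ list the coefficients of $u,\dots,u^{md}$ in $\det A$. This is a polynomial map, with integer coefficients, of the $m^2(d+1)$ coordinates of $A$.

Let $S$ be the nilpotent shift matrix and $A^\circ=I+u^dS$. The adjugate of $A^\circ$ has entries $\pm u^{jd}$ for every $0\le j<m$, so the Jacobian of $\Delta$ at $A^\circ$ has rank $md$. Fix $md$ coordinates whose Jacobian minor is nonzero at $A^\circ$, and call the other coordinates *free*.

Call $A$ *generic* if $\det A$ is a nonzero constant, this minor is nonzero at $A$, and the free coordinates of $A$ are algebraically independent over $\mathbb Q$. By the implicit function theorem, there is a real generic $F$ of degree $d$ near $A^\circ$, with $\det F>0$. It suffices to prove the degree bound for this $F$, since we may then divide it by $(\det F)^{1/m}$.

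Suppose that $A$ is generic over a field $k$. Then each polynomial matrix $Y$ of degree at most $d$ with $\operatorname{tr}(A^{-1}Y)=0$ equals $\delta A$ for a derivation $\delta$ of $k$, and $\delta$ can be chosen to depend $k$-linearly on $Y$. To see this, take derivations $\partial_\alpha$ of $k$ dual to the free coordinates of $A$, and put $\delta=\sum Y_\alpha\partial_\alpha$. The matrices $\delta A$ and $Y$ both lie in the kernel of the Jacobian of $\Delta$ and have the same free coordinates, so they are equal.

*Step 2: an invariance.* Let $T\neq0$ have constant characteristic polynomial. Put $g=TF$ and $s=\deg g$, and assume that $s<d$. Work over $k=\mathbb C(w)$, with $w$ an indeterminate, and let

$$\widetilde F=F+wg=(I+wT)F .$$

Its determinant does not depend on $u$. Since $\widetilde F$ specializes to $F$ at $w=0$, it is also generic.

The eigenvalues of $T$ are constants and $\mathbb C[u]$ is a principal ideal domain. Extending a primitive eigenvector to a basis and using induction, we find $W\in GL_m(\mathbb C[u])$ such that $WTW^{-1}$ is upper triangular. Then $W\widetilde F=UWF$, where $U=I+wWTW^{-1}\in GL_m(k[u])$ is upper triangular.

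Suppose that $\delta_1$ and $\delta_2$ both annihilate $F(0)$, $\widetilde F(0)$ and $W(0)$. They then annihilate $U(0)$. Expand both sides of $\omega(W\widetilde F)=\omega(UWF)$ by (A.2). Every term $c(\cdot,\cdot)$ vanishes, being the bracket of a polynomial divisible by $u^2$. Since $\omega(U)=0$, we get

$$\omega(\widetilde F)=\omega(F). \tag{A.10}$$

*Step 3: a bilinear form of small rank.* Choose an entry $F_{ij}$ of degree $d$. Put

$$\sigma=g_{ij}/F_{ij},\qquad r=g-\sigma F,\qquad \theta=1+w\sigma .$$

Then $\deg\sigma<0$, the element $\theta$ is a unit of $O$, and $\widetilde F=\theta F+wr$. Also $r\ne0$, since otherwise the nonzero polynomial $T$ would equal $\sigma I$. Let $\rho=\deg r\le s$, and consider the $k$-vector spaces of matrices over $K$ given by

$$\mathcal X=\{\xi:\deg\xi\le-\rho,\ \operatorname{tr}(F\xi)=0\},\qquad\mathcal Y=\{\eta:\deg\eta\le-s\}.$$

By Step 1, choose $\delta_1$ linearly in $\xi\in\mathcal X$ and $\delta_2$ linearly in $\eta\in\mathcal Y$ so that

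$$\delta_1F=Y_F(\xi),\qquad\delta_2\widetilde F=Y_{\widetilde F}(\eta).$$

Automatically $\delta_1F(0)=\delta_2\widetilde F(0)=0$. The remaining hypotheses of (A.10) impose at most $2m^2$ linear conditions on $\xi$ and at most $2m^2$ on $\eta$. When these hold, Lemma 2 and (A.10) give

$$\langle\xi\,\delta_2F\rangle+\langle\eta\,\delta_1\widetilde F\rangle=0. \tag{A.11}$$

We evaluate the two terms. Since $\eta\,\delta_1(wg)$ has degree at most zero,

$$\langle\eta\,\delta_1\widetilde F\rangle=\langle\eta\,Y_F(\xi)\rangle=\langle(F\xi)_-F\eta-(\xi F)_-\eta F\rangle .$$

For the other term, write $\delta_2\widetilde F=\theta\,\delta_2F+(\delta_2\theta)F+\delta_2(wr)$. As $\operatorname{tr}(F\xi)=0$ and $\deg\xi\le-\rho$,

$$\langle\xi\,\delta_2F\rangle=\langle\theta^{-1}\xi\,Y_{\widetilde F}(\eta)\rangle=\big\langle\theta^{-1}\widetilde F\xi\,(\widetilde F\eta)_--\theta^{-1}\xi\widetilde F\,(\eta\widetilde F)_-\big\rangle .$$

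The matrices $\theta^{-1}\widetilde F\xi$ and $\theta^{-1}\xi\widetilde F$ differ from $F\xi$ and $\xi F$ by terms of degree at most zero. Moreover, $(\widetilde F\eta)_-=(F\eta)_-+wg\eta$ and $(\eta\widetilde F)_-=(\eta F)_-+w\eta g$. Hence

$$\langle\xi\,\delta_2F\rangle=\langle F\xi(F\eta)_--\xi F(\eta F)_-\rangle+w\langle(F\xi g-g\xi F)\eta\rangle .$$

Substitute both evaluations in (A.11). By (A.1), the terms with minus subscripts add up to $\langle F\xi F\eta-\xi F\eta F\rangle=0$. What remains is $\mathcal B(\xi,\eta)=0$, where

$$\mathcal B(\xi,\eta)=\langle(F\xi g-g\xi F)\eta\rangle=\langle(F\xi r-r\xi F)\eta\rangle .$$

So $\mathcal B$ vanishes on a product of subspaces of codimension at most $2m^2$ in $\mathcal X$ and in $\mathcal Y$. Its rank is therefore at most $4m^2$.

*Step 4: the rank is at least $d-s$.* Let $F_\infty$ and $r_\infty$ be the leading coefficients of $F$ and $r$. They are not proportional, because $r_{ij}=0$ and $\deg F_{ij}=d$. On constant matrices, consider the skew-symmetric form

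$$(x,y)\mapsto\operatorname{tr}\{(F_\infty xr_\infty-r_\infty xF_\infty)y\}.$$

Its values at matrix units are the $2\times2$ minors of the pair $(\operatorname{vec}F_\infty,\operatorname{vec}r_\infty)$, so it is nonzero. Its rank is thus at least two, and its kernel contains no hyperplane. We may therefore choose $x,y$ at which it is nonzero, with $\operatorname{tr}(F_\infty x)=0$. Put

$$\xi_0=u^{-\rho}\{x-\operatorname{tr}(Fx)F_{ij}^{-1}E_{ji}\}\in\mathcal X,\qquad\eta_0=u^{-s}y\in\mathcal Y .$$

The leading term of $\xi_0$ is $u^{-\rho}x$. Hence $\psi=\operatorname{tr}\{(F\xi_0r-r\xi_0F)\eta_0\}$ has degree exactly $d-s$.

Now $\mathcal B(u^{-p}\xi_0,u^{-q}\eta_0)$ is the coefficient of $u^{p+q+1}$ in $\psi$. For $0\le p,q<d-s$, these numbers form a matrix with nonzero entries on the antidiagonal and zeros below it. This matrix is nonsingular, so $d-s\le4m^2$. $\quad\Box$

**Proof of Proposition 3.** Put $s=d-4m^2$. Subtracting a scalar from $\Omega$, we may assume that $|\det e^{\Omega(0)}|=1$. If the assertion fails, there are $a_n\to\infty$ and $\Omega_n$, normalized in this way, such that $G_n(z)=e^{\Omega_n(z)}F(a_nz)$ satisfies $\|G_n\|_2=o(a_n^s)$.

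Write $G_n(u/a_n)=\sum_jg_{n,j}u^j$. Then $\|g_{n,j}\|\le\|G_n\|_2\,a_n^{-j}$, so the sum of the terms with $j\ge s$ tends to zero locally uniformly in $u$. Let $\ell_n=\max_{j<s}\|g_{n,j}\|$. We have $\ell_n\ge1$, because $|\det g_{n,0}|=1$.

Along a subsequence, $G_n(u/a_n)/\ell_n$ converges to a nonzero polynomial $g$ of degree less than $s$. Therefore

$$T_n(u):=e^{\Omega_n(u/a_n)}/\ell_n\ \longrightarrow\ T(u):=g(u)F(u)^{-1},$$

and $T$ is a nonzero polynomial matrix. We show that its characteristic polynomial is constant, which contradicts Proposition 2.

On $|z|\le1/2$, the identity $e^{\Omega_n}=G_nF(a_nz)^{-1}$ gives $\|e^{\Omega_n}\|\le e^{L_n}$ for positive integers $L_n=O(\log a_n)$. Hence the eigenvalues of $Z_n=\exp(\Omega_n/L_n)$ have modulus at most $e$ on this disc. Those of $Z_n(0)$ have modulus at least $e^{1-m}$, since their product has modulus one.

The coefficients of the characteristic polynomial of $Z_n(z)$ are holomorphic and bounded by a constant depending only on $m$. By the Schwarz lemma, they differ from their values at zero by $O(|z|)$. Thus any eigenvalue $y$ of $Z_n(z)$ satisfies $\det\{yI-Z_n(0)\}=O(|z|)$. It therefore lies within $O(|z|^{1/m})$ of an eigenvalue $y_0$ of $Z_n(0)$.

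For $z=u/a_n$ with $u$ fixed, it follows that

$$(y/y_0)^{L_n}=\{1+O(a_n^{-1/m})\}^{L_n}\longrightarrow1 .$$

So every eigenvalue of $T_n(u)$ is $1+o(1)$ times an eigenvalue of $T_n(0)$. In the limit, every eigenvalue of $T(u)$ is an eigenvalue of $T(0)$. The characteristic polynomial of $T(u)$ therefore takes finitely many values, and by continuity it is constant. $\quad\Box$

**Proof of Proposition 4.**

*(1) implies (2).* Let $P[\cdot]$ denote the Poisson integral and put $N=\Psi\Sigma^{1/2}$. Subharmonicity of $\|y^*N\|^2$ and $\|N^{-1}y\|^2$ gives

$$P[f^{-1}]^{-1}\le NN^*\le P[f]\quad\text{in }\mathbb D .$$

Hence $N(tz)N(tz)^*\to f$ uniformly on the circle as $t\uparrow1$, for every $f\in\mathcal S$. Under (1), the cepstral series of $\Psi(tz)$ converges uniformly on the circle, and truncating it gives (2).

*(2) implies (3).* Suppose that a VEXP spectrum $g$, with parameters $\Omega$ and $\Sigma_\Omega$, satisfies $(1+\gamma)^{-1}g\le f\le(1+\gamma)g$. Then $V(\Omega)\le(1+\gamma)\Sigma_\Omega\le(1+\gamma)^2\Sigma$.

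*(3) implies (1).* If $\det V(\Omega_n)\to\det\Sigma$, then $V(\Omega_n)\to\Sigma$. Hence $\|e^{-\Omega_n}\Psi-I\|_2\to0$, and $e^{\Omega_n}\to\Psi$ locally uniformly in $\mathbb D$.

Fix $t<1$, and choose $L>0$ with $\|e^{\Omega_n}\|\le e^L$ on $|z|\le t$ for all $n$. On this disc, $A_n=\Omega_n(2LI-\Omega_n)^{-1}$ has spectral radius at most one, and $A_n(0)=0$. The Schwarz lemma gives $|\operatorname{tr}A_n^p|\le m(|z|/t)^p$ for all $p\ge1$, so the spectral radius is at most $|z|/t$. This is the spectral Schwarz lemma of Globevnik (1974). It follows that the eigenvalues of $\Omega_n$ are locally bounded in $\mathbb D$, uniformly in $n$.

For any matrix $A$, division of $e^{jx}$ by its characteristic polynomial gives

$$e^{jA}=\sum_{p=0}^{m-1}C_{jp}(A)A^p,\qquad0\le j<m .$$

The $C_{jp}$ are entire functions of the coefficients of that polynomial, and the matrix $C(0)=(j^p/p!)$ is nonsingular. By Cramer's rule, both $D_n=\det C(\Omega_n)$ and $D_n\Omega_n$ are locally bounded, uniformly in $n$.

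Along a subsequence, $D_n$ converges to a holomorphic function that is nonzero at the origin. The $\Omega_n$ are then bounded on each centered circle avoiding its zeros, and hence inside that circle. A subsequential limit is a holomorphic logarithm of $\Psi$ in $\mathbb D$ that vanishes at zero. This proves (1).

*Nowhere density.* The set in question is closed by (2). By the first part of the proof, the spectra $f=NN^*$ with $N$ real, holomorphic and invertible near $\overline{\mathbb D}$ are dense in $\mathcal S$. It suffices to approximate these by spectra violating (1).

Put $A=N(0)^{-1}N(1)$, which has positive determinant. Replacing $N$ by $Ne^{zD}$ for a small real matrix $D$, we may assume that $A$ has distinct singular values. By polar decomposition, there is a rotation $e^S$, with $S$ real and skew-symmetric, such that $Ae^S$ has two simple negative eigenvalues. Let

$$h_n(z)=\Big(\sum_{p=1}^n\frac{z^p}{p}\Big)\Big/\Big(\sum_{p=1}^n\frac1p\Big),\qquad N_n=Ne^{h_nS}.$$

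The sums $\sum_{p\le n}p^{-1}\sin p\lambda$ are uniformly bounded, so $\operatorname{Im}h_n\to0$ uniformly on the circle. Therefore

$$N_nN_n^*=Ne^{2i(\operatorname{Im}h_n)S}N^*\longrightarrow f$$

uniformly. The Wold filter of $N_nN_n^*$ is $N_n(z)N(0)^{-1}$, and its value at $z=1$ is similar to $Ae^S$. For real $z<1$ close to one it therefore has a simple negative eigenvalue, so it is not the exponential of a real matrix. Hence (1) fails for every $n$. $\quad\Box$

## References

Bloomfield, P. (1973). "An exponential model for the spectrum of a scalar time series." *Biometrika*, 60, 217–226.

Brudnyi, A. (2020). "On exponential factorizations of matrices over Banach algebras." arXiv:2010.12903.

Cavicchioli, M. (2020). "Generalised cepstral models for the spectrum of vector time series." *Electronic Journal of Statistics*, 14, 605–631.

Elliott, C. and Pestun, V. (2018). "Multiplicative Hitchin systems and supersymmetric gauge theory." arXiv:1812.05516.

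Globevnik, J. (1974). "Schwarz's lemma for the spectral radius." *Revue Roumaine de Mathématiques Pures et Appliquées*, 19, 1009–1012.

Holan, S. H., McElroy, T. S., and Wu, G. (2014). "The cepstral model for multivariate time series: The vector exponential model." arXiv:1406.0801. Journal version: *Statistica Sinica*, 27 (2017), 23–42. Our comments refer to the 2014 text.

Kutzschebauch, F. and Studer, L. (2019). "Exponential factorizations of holomorphic maps." arXiv:1905.01650.

Laumon, G. (1988). "Un analogue global du cône nilpotent." *Duke Mathematical Journal*, 57, 647–671.

Mortini, R. and Rupp, R. (2018). "Logarithms and exponentials in the matrix algebra $\mathcal M_2(A)$." *Computational Methods and Function Theory*, 18, 53–87.

Roy, A., McElroy, T. S., and Linton, P. (2019). "Constrained estimation of causal invertible VARMA." *Statistica Sinica*, 29, 455–478.

Rozanov, Yu. A. (1967). *Stationary Random Processes*. Holden-Day, San Francisco.

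Steinberg, R. (1968). *Lectures on Chevalley Groups*. Yale University, New Haven.

van der Kallen, W. (1982). "$SL_3(\mathbb C[X])$ does not have bounded word length." In *Algebraic K-Theory, Part I*, Lecture Notes in Mathematics 966, 357–361. Springer, Berlin.
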